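# Metric Regularity Implies Hausdorff Stability for Stochastic Equilibrium Constraints with Smooth Expectations over Cone Reducible Sets

Claude

*Autonomous unpublished manuscript*

We study stochastic generalized equations in which the unknowns may outnumber the equations, such as the constraints of a stochastic mathematical program with equilibrium constraints. The true expectation is assumed to be continuously differentiable, while the perturbed expectations need only be continuous and uniformly close to it. For parametric variational inequalities over $C^2$-cone reducible sets, we prove that metric regularity makes each solution persist with a linear error bound. Neither monotonicity nor convexity of the solution sets is needed. When the sets reduce to products of polyhedral, second-order and semidefinite cones, we prove that metric regularity is equivalent to the existence of uniformly Lipschitz local selections of the inverse. For these sets, this extends the equivalence of metric and strong regularity to systems that are not square. It also gives a Lipschitz bound on the Hausdorff distance between solution sets in a compact region, which we apply to sample average approximation.

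## 1. Introduction

This paper concerns the stochastic generalized equation (SGE)

$$0\in \mathbb E_P[F(x,\xi)]+\mathcal G(x),\tag{1}$$

where $F:\mathbb R^n\times\Xi\to\mathbb R^m$, the random vector $\xi$ has distribution $P$ on $\Xi$, and $\mathcal G:\mathbb R^n\rightrightarrows\mathbb R^m$ has a closed graph. Replacing $P$ by another probability measure $Q$ gives

$$0\in \mathbb E_Q[F(x,\xi)]+\mathcal G(x).\tag{2}$$

We compare the solution sets $S(P)$ and $S(Q)$ when the two expectations are close in the uniform norm.

Liu, Römisch and Xu [1] bounded the distance from perturbed solutions to $S(P)$ under metric regularity. The reverse estimate is harder, because solutions of (2) have to be produced. The Lyusternik–Graves theorem [2] produces them when the perturbation has a small Lipschitz constant, but uniform closeness gives no such control. Liu, Zhang, Lin and Zhang [3] obtained a bound in the Hausdorff distance by combining Brouwer's theorem with Dontchev's selection theorem [4]. They assume that the inverse of the mapping in (1) is convex-valued, and they verify this for variational inequalities by assuming monotonicity. They propose stochastic mathematical programs with equilibrium constraints (SMPEC) as a further topic. The feasible sets of such programs are generally not convex, even when the lower level is strongly monotone.

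Square variational inequalities with smooth data are well understood. Metric regularity is equivalent to Robinson's strong regularity [5] over polyhedral sets, by Dontchev and Rockafellar [6], and over $C^2$-cone reducible sets, by Ma and Sun [7]. Ouyang and Milzarek [8] give a criterion for this equivalence for definable prox-regular subdifferentials. These results conclude local uniqueness, which cannot be expected when there are additional unknowns.

For systems that are not square, continuous selections exist when Clarke's generalized Jacobian has full rank [9]. Conditions of that type are also used for complementarity constraints in [10]. They are stronger than metric regularity. For example, the equation

$$a_1+b_1-a_2-b_2=0\quad\text{on the set}\quad 0\le a_i\perp b_i\ge0,\quad i=1,2,$$

is metrically regular. Its solution set is a nonconvex union of four rays. In the variables $t_i=a_i-b_i$ it reads $|t_1|-|t_2|=0$, so the rank condition fails.

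We show that metric regularity is sufficient for the usual equilibrium constraints, provided that the true expectation is continuously differentiable. There are three results.

(a) If the graph of $\mathcal G$ is *reducible* (Definition 2), each metrically regular solution persists under uniformly small continuous perturbations, with a linear bound. This covers parametric variational inequalities over all $C^2$-cone reducible sets, together with side constraints given by arbitrary closed convex sets.

(b) If the graph is *fully reducible*, metric regularity is equivalent to the existence of uniformly Lipschitz local selections of the inverse. This covers polyhedral sets, second-order cones, semidefinite cones and their products. For systems that are not square, it appears to be new even in the polyhedral case.

(c) If the graph is fully reducible and the mapping is metrically regular at every solution, the Hausdorff bound of [3] holds on a compact region without the convexity assumption.

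The main tool is an explicit pair of successive projections. It assigns to each multiplier, continuously, a point of the graph at which the corresponding linear functional has increased.

Section 2 collects the definitions, and Section 3 proves (a)–(c). Section 4 applies them to the sample average approximation (SAA) of an SMPEC.

## 2. Preliminaries

*2.1. Notation.* We use the Euclidean norm for vectors and the operator norm for matrices. The closed ball with center $x$ and radius $r$ is $\mathcal B(x,r)$, and $\mathcal Jh$ is the Jacobian of $h$. For a closed convex set $C$, the projection onto $C$ is $\Pi_C$ and the relative interior is $\operatorname{ri}C$. For a convex cone $C$, the polar is $C^-$, and $\operatorname{lin}C=C\cap(-C)$. For nonempty sets we write

$$\mathbb D(S,S')=\sup_{x\in S}d(x,S'),\qquad \mathbb H(S,S')=\max\{\mathbb D(S,S'),\mathbb D(S',S)\}.$$

Reduced singular homology with integer coefficients is denoted by $\widetilde H_*$. The facts we use about spheres, coverings and invariance of domain are in [11].

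*2.2. Metric Regularity and Reducible Sets.* Let $\Gamma\subset\mathbb R^d$ be closed and let $\omega\in\Gamma$. The tangent cone is $\mathcal T_\Gamma(\omega)$. The Fréchet normal cone $\widehat{\mathcal N}_\Gamma(\omega)$ consists of the vectors $\zeta$ such that $\langle\zeta,\omega'-\omega\rangle\le o(\|\omega'-\omega\|)$ for $\omega'\in\Gamma$. The limiting normal cone $\mathcal N_\Gamma(\omega)$ consists of the limits of Fréchet normals at points tending to $\omega$. The limiting normal cone of a product is the product of the limiting normal cones. The coderivative is

$$D^*\mathcal G(x,v)(\lambda)=\{x^*:(x^*,-\lambda)\in\mathcal N_{\operatorname{gph}\mathcal G}(x,v)\}.$$

*Definition 1.* A mapping $\Psi$ is *metrically regular* at $\bar x$ for $\bar y\in\Psi(\bar x)$ if, for some $\kappa>0$,

$$d(x,\Psi^{-1}(y))\le\kappa\, d(y,\Psi(x))\quad\text{for all }(x,y)\text{ near }(\bar x,\bar y).$$

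This is equivalent to the Lipschitz-like (Aubin) property of $\Psi^{-1}$. For a locally closed graph it is also equivalent to the Mordukhovich criterion, which says that $0\in D^*\Psi(\bar x,\bar y)(\lambda)$ only for $\lambda=0$ [12, Theorem 9.43].

Let $h$ be a $C^1$ mapping from a neighborhood of $\bar\omega\in\Gamma$ into $\mathbb R^m$. We call the pair $(\Gamma,h)$ *regular* at $\bar\omega$ if

$$\mathcal Jh(\bar\omega)^T\lambda\in\mathcal N_\Gamma(\bar\omega)\ \Longrightarrow\ \lambda=0.\tag{3}$$

A *chart* from $(M,\bar u)$ to $(\Gamma,\bar\omega)$ is a $C^1$ diffeomorphism $\Theta:U\to V$ between open sets such that $\Theta(\bar u)=\bar\omega$ and $\Theta(M\cap U)=\Gamma\cap V$. By [12, Exercise 6.7],

$$\mathcal T_\Gamma(\bar\omega)=\mathcal J\Theta(\bar u)\mathcal T_M(\bar u),\qquad \mathcal N_M(\bar u)=\mathcal J\Theta(\bar u)^T\mathcal N_\Gamma(\bar\omega).\tag{4}$$

Hence $(\Gamma,h)$ is regular at $\bar\omega$ exactly when $(M,A)$ is regular at $\bar u$, where $A$ is the linear mapping $\mathcal J(h\circ\Theta)(\bar u)$.

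We call a cone *standard* if, up to an orthogonal transformation, it is a finite product of polyhedral convex cones, second-order cones and positive semidefinite cones. The polar of a standard cone is standard.

*Definition 2.* A closed set $\Gamma$ is *reducible* at $\bar\omega$ if there is a chart from $(M,0)$ to $(\Gamma,\bar\omega)$ with

$$M=X\times\operatorname{gph}\mathcal N_C\subset\mathbb R^q\times\mathbb R^p\times\mathbb R^p,\tag{5}$$

where $X$ and $C$ are closed convex sets containing the origin. It is *fully reducible* at $\bar\omega$ if $C$ can be chosen to be a standard cone. We allow $p=0$ or $q=0$.

Every closed convex set is fully reducible, and both properties pass to products.

A closed convex set $K$ is *$C^2$-cone reducible* at $\bar z$ to a closed convex cone $C_1$ if there is a $C^2$ chart from $(C_1,0)$ to $(K,\bar z)$. The usual definition [13, Definition 3.135] yields such a chart after coordinates are added [7, Lemma 2.8]. Polyhedral sets, second-order cones, semidefinite cones and their products reduce at every point to standard cones; see [13, Section 3.4.4].

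The next lemma uses the lift of a reduction to the graph of the normal cone, as in [7].

**Lemma 3.** *Let $K$ be closed and convex, and let $\bar w\in\mathcal N_K(\bar z)$.*

*(i) If $\bar w=0$, or if $K$ is $C^2$-cone reducible at $\bar z$, then $\operatorname{gph}\mathcal N_K$ is reducible at $(\bar z,\bar w)$.*

*(ii) If $K$ is $C^2$-cone reducible at $\bar z$ to a standard cone, there are a standard cone $C$ and a chart from $(\operatorname{gph}\mathcal N_C,0)$ to $(\operatorname{gph}\mathcal N_K,(\bar z,\bar w))$.*

*Proof.* If $\bar w=0$, take $C=K-\bar z$ and translate. Now let $\vartheta$ be a $C^2$ chart from $(C_1,0)$ to $(K,\bar z)$. By (4), the $C^1$ diffeomorphism

$$(z,w)\mapsto\big(\vartheta(z),\mathcal J\vartheta(z)^{-T}w\big)\tag{6}$$

is a chart from $(\operatorname{gph}\mathcal N_{C_1},(0,w_1))$ to $(\operatorname{gph}\mathcal N_K,(\bar z,\bar w))$, where $w_1=\mathcal J\vartheta(0)^T\bar w$. Since $C_1$ is a cone,

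$$\operatorname{gph}\mathcal N_{C_1}=\{(z,w)\in C_1\times C_1^-:\langle z,w\rangle=0\}.\tag{7}$$

Exchanging $z$ and $w$ therefore identifies $(\operatorname{gph}\mathcal N_{C_1},(0,w_1))$ with $(\operatorname{gph}\mathcal N_{C_1^-},(w_1,0))$. The multiplier is now zero, which proves (i).

If $C_1$ is standard, then $C_1^-$ reduces at $w_1$ to a standard cone $C$. The lift (6) of this second reduction sends $(0,0)$ to $(w_1,0)$, which proves (ii). □

*2.3. Pseudometric.* Fix a compact set $\mathcal X\subset\mathbb R^n$ and a family $\widehat{\mathcal P}$ of probability measures containing $P$. For $Q\in\widehat{\mathcal P}$ put

$$f_Q(x)=\mathbb E_Q[F(x,\xi)],\qquad \Psi_Q=f_Q+\mathcal G,\qquad S(Q)=\{x\in\mathcal X:0\in\Psi_Q(x)\}.$$

As in [3], measures are compared by the pseudometric

$$\mathcal D(Q,P)=\sup_{x\in\mathcal X}\|f_Q(x)-f_P(x)\|.$$

## 3. Main Results

The following assumption is used for all statements about the SGE.

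**Assumption 4.**

(a) For every $Q\in\widehat{\mathcal P}$, the function $f_Q$ is well defined and continuous on $\mathcal X$.

(b) The set $S(P)$ is nonempty and lies in $\operatorname{int}\mathcal X$, and $f_P$ is continuously differentiable near $S(P)$.

No derivatives of $F(\cdot,\xi)$, or of $f_Q$ for $Q\ne P$, are required. We associate with (1) the pair

$$\Gamma=\operatorname{gph}\mathcal G,\qquad h(x,v)=f_P(x)+v.\tag{8}$$

The mapping $(x,v)\mapsto(x,h(x,v))$ is a chart from $\Gamma$ to $\operatorname{gph}\Psi_P$. By (4) and the Mordukhovich criterion, $\Psi_P$ is metrically regular at $\bar x\in S(P)$ for $0$ exactly when $(\Gamma,h)$ is regular at $(\bar x,-f_P(\bar x))$.

*3.1. Existence of a Solution to the Perturbed SGE.* The projection onto the nonconvex set (5) is generally discontinuous. The first lemma gives a continuous substitute for it.

**Lemma 5.** *Let $M$ be as in (5), and let $0<\delta\le1$. There is a continuous mapping $\sigma:\mathbb R^{q+2p}\to M$ such that $\|\sigma(\zeta)\|\le2\|\zeta\|$ and*

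$$\langle\zeta,\sigma(\zeta)\rangle\ge d\big(\zeta,\widehat{\mathcal N}_M(u)\big)^2-\delta\|\zeta\|^2\tag{9}$$

*for some $u=u(\zeta)\in M$ with $\|u\|\le\|\zeta\|$.*

*Proof.* For $\zeta=(\alpha,\beta,\gamma)$ define

$$a=\Pi_X(\alpha),\qquad b=\Pi_C(\beta),\qquad z=\Pi_C(b+\delta\gamma),\qquad w=\frac{b+\delta\gamma-z}{\delta}.$$

Set $\sigma(\zeta)=(a,z,w)$ and $u=(a,b,0)$. Both points belong to $M$, and $\sigma$ is continuous. Since $0\in X$, $0\in C$ and $b\in C$,

$$\|a\|\le\|\alpha\|,\qquad\|b\|\le\|\beta\|,\qquad\|z-b\|\le\delta\|\gamma\|,\qquad\|w\|\le\|\gamma\|.$$

These inequalities give the two norm bounds.

The projection inequalities give $\langle\alpha,a\rangle\ge\|a\|^2$ and $\langle\beta,b\rangle\ge\|b\|^2$. Moreover, $\gamma=w+(z-b)/\delta$ and $w\in\mathcal N_C(z)$, so $\langle\gamma,w\rangle\ge\|w\|^2$. Thus

$$\langle\zeta,\sigma(\zeta)\rangle\ge\|(a,b,w)\|^2-\delta\|\beta\|\|\gamma\|.$$

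It remains to show that $\zeta-(a,b,w)\in\widehat{\mathcal N}_M(u)$. Let $(a',z',w')\in M$. Then

$$\langle\alpha-a,a'-a\rangle\le0,\qquad\langle\beta-b,z'-b\rangle\le0.$$

Since $\langle z-z',w'\rangle\le0$, we also have

$$\langle\gamma-w,w'\rangle=\delta^{-1}\langle z-b,w'\rangle\le\delta^{-1}\|z'-b\|\|w'\|.$$

The last expression is of second order in $\|(a',z',w')-u\|$. This proves the inclusion, and (9) follows. □

**Lemma 6.** *Let a closed set $\Gamma$ be reducible at $\bar\omega$, and let $(\Gamma,h)$ be regular there. There are $c,\ell,\rho>0$ and a continuous mapping $\tau:\mathcal B(0,\rho)\subset\mathbb R^m\to\Gamma$ such that*

$$\|\tau(\lambda)-\bar\omega\|\le\ell\|\lambda\|,\qquad\langle\lambda,h(\tau(\lambda))-h(\bar\omega)\rangle\ge c\|\lambda\|^2.\tag{10}$$

*Proof.* Take $M$ and $\Theta$ from Definition 2, and put $A=\mathcal J(h\circ\Theta)(0)$. There is $\mu>0$ such that

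$$d\big(A^T\lambda,\widehat{\mathcal N}_M(u)\big)\ge\mu\|\lambda\|$$

for all $\lambda$ and all $u\in M$ near $0$. Otherwise a limit of unit vectors would contradict the regularity of $(M,A)$. In particular, $\mu\le\|A\|$.

Apply Lemma 5 with $\delta=\mu^2/(2\|A\|^2)$. For small $\lambda$,

$$\|\sigma(A^T\lambda)\|\le2\|A\|\|\lambda\|,\qquad\langle\lambda,A\sigma(A^T\lambda)\rangle\ge\tfrac12\mu^2\|\lambda\|^2.$$

Since $h(\Theta(u))=h(\bar\omega)+Au+o(\|u\|)$, the mapping $\tau(\lambda)=\Theta(\sigma(A^T\lambda))$ satisfies (10) on a small ball, with $c=\mu^2/4$. □

**Theorem 7.** *Let Assumption 4 hold, and let $\bar x\in S(P)$. Suppose that $\operatorname{gph}\mathcal G$ is reducible at $(\bar x,-f_P(\bar x))$ and that $\Psi_P$ is metrically regular at $\bar x$ for $0$. Then there are $L,\varepsilon>0$ such that, for every $Q\in\widehat{\mathcal P}$ with $\mathcal D(Q,P)\le\varepsilon$, the set $S(Q)$ is nonempty and*

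$$d(\bar x,S(Q))\le L\,\mathcal D(Q,P).$$

*Proof.* Apply Lemma 6 to (8) and write $\tau(\lambda)=(x(\lambda),v(\lambda))$. Decrease $\rho$ so that $x(\lambda)\in\mathcal X$. The case $\mathcal D(Q,P)=0$ is trivial, so suppose that $r=\mathcal D(Q,P)/c$ lies in $(0,\rho]$.

The mapping $T(\lambda)=f_Q(x(\lambda))+v(\lambda)$ is continuous. For $\|\lambda\|=r$, (10) gives

$$\langle\lambda,T(\lambda)\rangle\ge cr^2-r\,\mathcal D(Q,P)=0.$$

If $T$ had no zero in $\mathcal B(0,r)$, Brouwer's theorem would give a fixed point of $-rT/\|T\|$. That point would satisfy $\|\lambda\|=r$ and $\langle\lambda,T(\lambda)\rangle<0$, a contradiction. Hence $T(\lambda)=0$ for some $\lambda\in\mathcal B(0,r)$. Then $x(\lambda)\in S(Q)$ and $\|x(\lambda)-\bar x\|\le(\ell/c)\mathcal D(Q,P)$. □

*Remark 8.* The proof uses normals to $M$ only at points with zero multiplier. For a square linear complementarity problem, this part of (3) amounts to strict semimonotonicity after the two complementary variables are exchanged. That is a classical sufficient condition for solvability [14].

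*3.2. Lipschitz Selections.* The constants in Theorem 7 depend on the solution. To bound the Hausdorff distance we need constants that are uniform near each solution. We obtain them by constructing right inverses. A *right inverse* of $h$ is a mapping $s$ with $h(s(y))=y$ on its domain.

*Definition 9.* The pair $(\Gamma,h)$ has *property (L)* at $\bar\omega$ if there are $\ell,\rho>0$ such that the following hold.

(L1) There is an $\ell$-Lipschitz right inverse $s:\mathcal B(h(\bar\omega),\rho)\to\Gamma$ with $s(h(\bar\omega))=\bar\omega$.

(L2) For every $\omega\in\Gamma\cap\mathcal B(\bar\omega,\rho)$ and $0<r\le\rho$, there is an $\ell$-Lipschitz right inverse

$$s:\mathcal B(h(\omega),r)\to\Gamma\cap\mathcal B(\omega,\ell r).$$

**Lemma 10.** *Let $\Theta$ be a chart from $(M,0)$ to $(\Gamma,\bar\omega)$, let $h$ be $C^1$, and put $A=\mathcal J(h\circ\Theta)(0)$. If $(M,A)$ has property (L) at $0$, then $(\Gamma,h)$ has property (L) at $\bar\omega$.*

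*Proof.* Let $\ell$ be the constant for $(M,A)$. On a small ball about $0$, the mapping $e=h\circ\Theta-A$ is $1/(2\ell)$-Lipschitz, and $\Theta$ is Lipschitz with some constant $\ell'$.

Let $u\in M$ and $r>0$ be small, and take a right inverse $s:\mathcal B(Au,2r)\to M\cap\mathcal B(u,2\ell r)$ of $A$ from (L2). For $y\in\mathcal B(h(\Theta(u)),r)$, consider the mapping $v\mapsto y-e(s(v))$. It has Lipschitz constant $1/2$. It sends $\mathcal B(Au,2r)$ into itself, because

$$\|y-e(s(v))-Au\|\le\|y-h(\Theta(u))\|+\|e(u)-e(s(v))\|\le2r.$$

Its fixed point $v(y)$ is $2$-Lipschitz in $y$ and satisfies $h(\Theta(s(v(y))))=y$. Thus $\Theta\circ s\circ v$ proves (L2) at $\omega=\Theta(u)$, with constant $2\ell\ell'$.

For (L1), take $u=0$ and let $s$ be the right inverse from (L1) for $(M,A)$. Then $v(h(\bar\omega))=0$, so the new right inverse passes through $\bar\omega$. □

**Proposition 11.** *Let $M=X\times\operatorname{gph}\mathcal N_C\subset\mathbb R^d$, where $X$ is a polyhedral convex cone and $C$ is a standard cone. If $A:\mathbb R^d\to\mathbb R^m$ is linear and $(M,A)$ is regular at $0$, then $(M,A)$ has property (L) at $0$.*

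*Proof.* Put

$$W=\operatorname{lin}X\times\operatorname{lin}C\times(\operatorname{span}C)^\perp,\qquad M_0=M\cap W^\perp.$$

By (7), $W=M\cap(-M)$ and $M+W=M$. Thus $W$ is the largest subspace whose translations preserve $M$, and $M=W+M_0$. We argue by strong induction on $d-\dim W$.

*Step 1: property (L) holds at every $\bar u\in M\setminus W$.* Near each of its points, $X$ coincides with a translate of a polyhedral cone. Together with Lemma 3(ii), this gives a chart $\Theta$ from $(M',0)$ to $(M,\bar u)$, where $M'$ has the same form as $M$. By (4), $\mathcal J\Theta(0)M'=\mathcal T_M(\bar u)$.

This tangent cone is invariant under translations by $W$. It is also invariant under translations by $\mathbb R\bar u$. Indeed, if $\bar u+t_jv_j\in M$ with $t_j\downarrow0$, then $(1+\theta t_j)(\bar u+t_jv_j)\in M$ for each $\theta\in\mathbb R$ and large $j$. Hence the subspace associated with $M'$ has larger dimension than $W$.

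Since $M$ is a cone, $\mathcal N_M(\bar u)\subset\mathcal N_M(0)$. So $(M',A\mathcal J\Theta(0))$ is regular at $0$. The induction hypothesis and Lemma 10 prove the claim. If $M=W$, the step is vacuous, so no separate base case is needed.

In Steps 2 and 3 we construct a Lipschitz mapping

$$s_*:\mathbb R^m\to M,\qquad As_*(y)=y,\qquad s_*(0)=0.\tag{11}$$

We use the fact that a positively homogeneous mapping is Lipschitz if its restriction to the unit sphere is Lipschitz.

*Step 2: the case where $A\bar u=0$ for some $\bar u\in M\setminus W$.* Step 1 gives a Lipschitz right inverse $s:\mathcal B(0,\rho)\to M$. Define

$$s_*(y)=\frac{\|y\|}{\rho}\,s\Big(\frac{\rho y}{\|y\|}\Big)\quad(y\ne0),\qquad s_*(0)=0.$$

Since $M$ is a cone and $A$ is linear, (11) holds.

*Step 3: the case where $M\cap\ker A\subset W$.* Let $Y=(AW)^\perp\subset\mathbb R^m$, let $k=\dim Y$, and define $B=\Pi_YA:M_0\to Y$. We show that $B$ is a bijection with a Lipschitz inverse.

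If $Bu=0$, then $Au=Al$ for some $l\in W$. So $u-l\in M\cap\ker A\subset W$, and therefore $u=0$. By homogeneity, there is $c_0>0$ with

$$c_0\|u\|\le\|Bu\|\le\|A\|\|u\|\qquad(u\in M_0).\tag{12}$$

If $k=0$, then $M_0=\{0\}$ and there is nothing to prove. Assume $k\ge1$.

Apply Lemma 6 to $(M,A)$, and restrict $\tau$ to a small sphere $\Sigma\subset Y$ centered at $0$. The mapping $\tau_0=\Pi_{W^\perp}\tau$ takes values in $M_0$, and

$$\langle\lambda,B\tau_0(\lambda)\rangle=\langle\lambda,A\tau(\lambda)\rangle>0\qquad(\lambda\in\Sigma).$$

So $\tau_0$ avoids $0$, and the linear homotopy from $B\circ\tau_0$ to the inclusion of $\Sigma$ stays in $Y\setminus\{0\}$. Consequently,

$$B_*:\widetilde H_{k-1}(M_0\setminus\{0\})\to\widetilde H_{k-1}(Y\setminus\{0\})\cong\mathbb Z\quad\text{is onto}.\tag{13}$$

We next identify $M_0$. Put

$$X_0=X\cap(\operatorname{lin}X)^\perp,\qquad E=\operatorname{span}C\cap(\operatorname{lin}C)^\perp.$$

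The mapping $(a,z,w)\mapsto(a,z+w)$ is a positively homogeneous homeomorphism from $M_0$ onto $X_0\times E$. Its inverse is $(a,v)\mapsto(a,\Pi_Cv,v-\Pi_Cv)$.

The cone $X_0$ is pointed. If it contained some $a_0\ne0$, then $(X_0\times E)\setminus\{0\}$ would be star-shaped about $(a_0,0)$, contrary to (13). Thus $X_0=\{0\}$, and $M_0$ is homeomorphic to $E$. Now (13) forces $\dim E=k$.

Let $\bar u\in M_0\setminus\{0\}$, and let $s$ be the right inverse through $\bar u$ supplied by Step 1. For $y\in Y$ near $B\bar u$, put

$$s_0(y)=\Pi_{W^\perp}\,s(A\bar u+y-B\bar u).$$

This is a Lipschitz right inverse of $B$ with values in $M_0$, and $s_0(B\bar u)=\bar u$. It is injective, and $M_0$ is a $k$-manifold. By invariance of domain, $s_0$ maps an open neighborhood of $B\bar u$ onto an open neighborhood of $\bar u$. Hence $B$ is a local homeomorphism away from $0$, with Lipschitz local inverses.

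By (12), $B:M_0\setminus\{0\}\to Y\setminus\{0\}$ is proper. For $k\ge2$ it is therefore a connected covering. For $k\ge3$ it has one sheet because the base is simply connected. For $k=2$ it has one sheet because (13) makes it onto on fundamental groups. For $k=1$, (13) says that the two rays of $M_0$ are sent to the two different half-lines of $Y$.

In every case $B$ is bijective. Its inverse is positively homogeneous and locally Lipschitz away from $0$, hence Lipschitz. Let $R:AW\to W$ be a linear right inverse of $A|_W$. Then (11) holds for

$$s_*(y)=u+R(y-Au),\qquad u=B^{-1}(\Pi_Yy).$$

*Step 4: uniform constants.* Property (L1) follows from (11). For (L2), cover the compact set $\{u\in M_0:\|u\|=1\}$ by finitely many neighborhoods from Step 1. This gives $\ell,\theta>0$ such that the right inverses in (L2) exist, with constant $\ell$, for all these points and all $r\le\theta$.

Write an arbitrary $u\in M$ as $l+u_0$, with $l\in W$ and $u_0\in M_0$. Scaling and translation give the required right inverse when $r\le\theta\|u_0\|$. When $r>\theta\|u_0\|$, take $s(y)=l+s_*(y-Al)$. If $\ell_*$ is a Lipschitz constant of $s_*$, then for $y\in\mathcal B(Au,r)$,

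$$\|s(y)-u\|\le\|u_0\|+\ell_*\big(r+\|A\|\|u_0\|\big)\le\Big(\ell_*+\frac{1+\ell_*\|A\|}{\theta}\Big)r.$$

This proves (L2). □

**Theorem 12.** *Let Assumption 4 hold, let $\bar x\in S(P)$, and suppose that $\operatorname{gph}\mathcal G$ is fully reducible at $(\bar x,-f_P(\bar x))$. The following are equivalent.*

*(i) $\Psi_P$ is metrically regular at $\bar x$ for $0$.*

*(ii) There are $\ell,\rho>0$ such that, for all $(x,y)\in\operatorname{gph}\Psi_P\cap\mathcal B((\bar x,0),\rho)$ and $0<r\le\rho$, the mapping $\Psi_P^{-1}$ has an $\ell$-Lipschitz selection $s:\mathcal B(y,r)\to\mathcal B(x,\ell r)$.*

*(iii) There are $\ell,\rho>0$ such that, for all $(x,y)$ and $r$ as in (ii) and every continuous $g:\mathcal B(x,\ell r)\to\mathcal B(0,r)$, the inclusion $y\in g(x')+\Psi_P(x')$ has a solution $x'\in\mathcal B(x,\ell r)$.*

*When these conditions hold, $\Psi_P^{-1}$ also has a Lipschitz selection $s$ near $0$ with $s(0)=\bar x$.*

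*Proof.* Assume (i). Take a chart $\Theta$ from Definition 2, with $M=X\times\Lambda$, $\Lambda=\operatorname{gph}\mathcal N_C$ and $C$ standard. With $h$ as in (8), split $A=\mathcal J(h\circ\Theta)(0)$ into blocks $(A_1,A_2)$ according to this product. We first replace $X$ by a polyhedral cone.

The unit vectors $\lambda$ with $A_2^T\lambda\in\mathcal N_\Lambda(0)$ form a compact set. For each of them, regularity gives $A_1^T\lambda\notin\mathcal N_X(0)$. Hence $\langle A_1^T\lambda,b\rangle>0$ for some $b\in\operatorname{ri}X$. By compactness, finitely many points $b_1,\dots,b_j\in\operatorname{ri}X$ serve all these $\lambda$. Let $X'$ be the convex cone they generate, with $X'=\{0\}$ if $j=0$. Then $(X'\times\Lambda,A)$ is regular at $0$, so it has property (L) by Proposition 11.

The affine hull of $X$ is a subspace, and $b_i\in\operatorname{ri}X$. Thus $a+b_i\in X$ for all $a\in X$ near $0$. The polytope $\operatorname{conv}\{0,b_1,\dots,b_j\}$ agrees with $X'$ near $0$. By convexity, for some $\varepsilon>0$,

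$$a+\big(X'\cap\mathcal B(0,\varepsilon)\big)\subset X\qquad\text{for all }a\in X\cap\mathcal B(0,\varepsilon).$$

Taking $a=0$ gives (L1) for $(M,A)$. For (L2) at a point $(a,u')\in M$ near $0$, take the right inverse $s$ for $X'\times\Lambda$ at $(0,u')$ and use

$$y\mapsto(a,0)+s(y-A_1a).$$

Its values lie in $M$ when $\ell r\le\varepsilon$. So $(M,A)$ has property (L), and by Lemma 10 so does the pair (8). The $x$-components of its right inverses give (ii) and the final assertion.

If (ii) holds, Brouwer's theorem gives a fixed point $y'$ of the mapping $y'\mapsto y-g(s(y'))$ on $\mathcal B(y,r)$. Then $x'=s(y')$ proves (iii).

Finally, (iii) with constant $g$ gives the Lipschitz-like property of $\Psi_P^{-1}$, and hence (i). □

*Remark 13.* Suppose that $n=m$ and $\mathcal G=\mathcal N_K$ with $K$ closed and convex. Then $\operatorname{gph}\Psi_P$ is locally an $m$-manifold. By invariance of domain, the graph of a continuous selection through $\bar x$ fills a neighborhood of $(\bar x,0)$ in it. In this case Theorem 12 says that metric regularity implies strong regularity. It thus recovers the equivalence in [6], and that in [7] for sets reducing to standard cones. By the same argument, the example in [7, Section 5], which is metrically but not strongly regular, has no continuous selection through its reference point. So the final assertion of Theorem 12 fails for general convex sets.

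*3.3. Stability of SGE.* We now compare the whole solution sets.

**Theorem 14.** *Let Assumption 4 hold, and suppose that $\Psi_P$ is metrically regular at every $x\in S(P)$ for $0$.*

*(i) If $\operatorname{gph}\mathcal G$ is reducible at $(x,-f_P(x))$ for every $x\in S(P)$, then $S(Q)\ne\emptyset$ for small $\mathcal D(Q,P)$, and $\mathbb H(S(Q),S(P))\to0$ as $\mathcal D(Q,P)\to0$.*

*(ii) If it is fully reducible at these points, there are $L,\varepsilon>0$ such that*

$$\mathbb H(S(Q),S(P))\le L\,\mathcal D(Q,P)\tag{14}$$

*for every $Q\in\widehat{\mathcal P}$ with $\mathcal D(Q,P)\le\varepsilon$.*

*Proof.* We first recall the one-sided estimate of [1, 3]. The set $S(P)$ is compact. Hence there are $\kappa>0$ and an open set $U\supset S(P)$ on which $d(x,S(P))\le\kappa\,d(0,\Psi_P(x))$.

If $\mathcal D(Q_j,P)\to0$ and $x_j\in S(Q_j)$, then every cluster point of $(x_j)$ belongs to $S(P)$, because $\operatorname{gph}\mathcal G$ is closed. So $S(Q)\subset U$ for small $\mathcal D(Q,P)$. Every $x\in S(Q)$ satisfies $f_P(x)-f_Q(x)\in\Psi_P(x)$. Therefore

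$$d(x,S(P))\le\kappa\,\mathcal D(Q,P)\qquad(x\in S(Q)).\tag{15}$$

(i) Given $\eta>0$, choose a finite $\eta$-net in $S(P)$ and apply Theorem 7 at each of its points. For small $\mathcal D(Q,P)$, we obtain $S(Q)\ne\emptyset$ and $\mathbb D(S(P),S(Q))\le2\eta$. Together with (15), this proves (i).

(ii) By compactness, there are $\ell,\rho>0$ such that the selections in Theorem 12(ii) exist at all points $(x,0)$ with $x\in S(P)$ and for all $r\le\rho$. Decrease $\rho$ so that $\mathcal B(x,\ell\rho)\subset\mathcal X$ for these $x$.

Suppose that $0<r=\mathcal D(Q,P)\le\rho$. Let $x\in S(P)$, and let $s:\mathcal B(0,r)\to\mathcal B(x,\ell r)$ be such a selection. The continuous mapping

$$y\mapsto f_P(s(y))-f_Q(s(y))$$

sends $\mathcal B(0,r)$ into itself, so it has a fixed point $y$. Since $y\in\Psi_P(s(y))$, we get $s(y)\in S(Q)$. Hence $\mathbb D(S(P),S(Q))\le\ell\,\mathcal D(Q,P)$, and (14) follows from (15). The case $\mathcal D(Q,P)=0$ is trivial. □

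*Remark 15.* Some assumption on $\mathcal G$ is needed even for existence. Define $\mathcal G:\mathbb C^3\to\mathbb R^3\times\mathbb C$ by

$$\mathcal G(x)=\left(\frac{(2x_1\bar x_2,\ |x_1|^2-|x_2|^2)}{\|(x_1,x_2)\|},\ \frac{x_3^2}{|x_3|}\right),$$

where each fraction is zero when its denominator vanishes. Each factor is onto and preserves the norm. Away from the origin, its Jacobian is surjective with singular values $1$ and $2$. Segments can therefore be lifted without increasing length, so $\mathcal G$ is metrically regular.

The induced mapping $S^5\to S^4$ is a mapping of $S^5$ of degree two followed by the double suspension of the Hopf mapping. It is null-homotopic because $\pi_5(S^4)=\mathbb Z/2$. Thus $\mathcal G$ can be changed inside $\mathcal B(0,\varepsilon)$, by at most $2\varepsilon$, to a continuous mapping with no zero.

## 4. Application to Stochastic Programs with Equilibrium Constraints

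Consider the following SMPEC in the variable $x=(x_1,x_2)$:

$$\begin{aligned}\min_{x\in\mathcal X}\quad&\mathbb E_P[\varphi(x,\xi)]\\ \text{s.t.}\quad&x_1\in X,\qquad\mathbb E_P[G(x,\xi)]\in Z,\\&0\in\mathbb E_P[H(x,\xi)]+\mathcal N_K(x_2).\end{aligned}\tag{16}$$

Here $X$, $Z$ and $K$ are closed convex sets. The constraints have the form (1) with $F=(G,H)$, where $\mathcal G(x)=(-Z)\times\mathcal N_K(x_2)$ for $x_1\in X$ and $\mathcal G(x)=\emptyset$ otherwise. Thus $S(P)$ is the feasible set of (16).

Write $G_P$ and $H_P$ for the two expectations. Condition (3) at a feasible point $x$ becomes

$$\left.\begin{aligned}0\in{}&\mathcal JG_P(x)^T\mu+\mathcal JH_P(x)^T\lambda\\&+\mathcal N_X(x_1)\times D^*\mathcal N_K(x_2,-H_P(x))(\lambda),\\ \mu\in{}&\mathcal N_Z(G_P(x))\end{aligned}\right\}\ \Longrightarrow\ (\mu,\lambda)=0.\tag{17}$$

This is the usual qualification that there is no nonzero abnormal multiplier; see [15, 16].

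Let $P_N$ be the empirical measure of $N$ independent samples from $P$. The SAA problem is (16) with $P_N$ in place of $P$. Denote the true and SAA optimal values by $v$ and $v_N$. Put $\Phi=(\varphi,G,H)$, assumed measurable in $\xi$, and

$$\Delta_N=\sup_{x\in\mathcal X}\Big\|\frac1N\sum_{i=1}^N\Phi(x,\xi^i)-\mathbb E_P[\Phi(x,\xi)]\Big\|.$$

**Theorem 16.** *Let Assumption 4(b) hold, and let (17) hold at every feasible point of (16). Suppose that $K$ is everywhere $C^2$-cone reducible to standard cones and that $\mathbb E_P[\varphi(\cdot,\xi)]$ is Lipschitz on $\mathcal X$. Suppose also that, for some $\nu\in(0,1]$ and $x_0\in\mathcal X$,*

$$\|\Phi(x,\xi)-\Phi(x',\xi)\|\le\kappa(\xi)\|x-x'\|^\nu\qquad(x,x'\in\mathcal X),$$

*where $\mathbb E_P[\kappa(\xi)^2+\|\Phi(x_0,\xi)\|^2]<\infty$. Then there is $\widehat L>0$ such that, with probability one for all large $N$, the SAA problem is feasible and*

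$$\mathbb H(S(P_N),S(P))+|v_N-v|\le\widehat L\,\Delta_N.\tag{18}$$

*The left-hand side is of order $N^{-1/2}$ in outer probability.*

*Proof.* Up to a permutation of coordinates,

$$\operatorname{gph}\mathcal G=X\times(-Z)\times\operatorname{gph}\mathcal N_K.$$

This set is fully reducible by Lemma 3. The Hölder condition gives Assumption 4(a) for $P$ and all empirical measures. Condition (17) gives metric regularity.

Since $\mathcal D(P_N,P)\le\Delta_N$, Theorem 14(ii) provides deterministic constants $L,\varepsilon>0$ such that $S(P_N)\ne\emptyset$ and $\mathbb H(S(P_N),S(P))\le L\Delta_N$ whenever $\Delta_N\le\varepsilon$. If $L_0$ is a Lipschitz constant of the true objective, then

$$|v_N-v|\le\Delta_N+L_0\,\mathbb H(S(P_N),S(P)).$$

This proves (18) on the event $\Delta_N\le\varepsilon$.

For each coordinate of $\Phi$, the class of functions indexed by $x\in\mathcal X$ has a square-integrable envelope. Its $L^2(P)$ bracketing numbers at accuracy $\eta$ are $O(\eta^{-n/\nu})$ [17, Theorem 2.7.11]. For such classes, the uniform law of large numbers and the bracketing maximal inequality [17, Theorems 2.4.1 and 2.14.2] give $\Delta_N\to0$ almost surely and $\mathbb E[\Delta_N]=O(N^{-1/2})$. Both assertions follow. □

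## 5. Conclusion

For stochastic equilibrium constraints with continuously differentiable true expectations over $C^2$-cone reducible sets, metric regularity guarantees that solutions survive uniformly small continuous perturbations. For sets reducing to products of polyhedral, second-order and semidefinite cones, it is equivalent to the existence of uniformly Lipschitz local selections. It then yields a Lipschitz bound in the Hausdorff distance, with no convexity of solution sets and no monotonicity.

Two questions are not settled here. The first is whether the uniform bound (14) holds for all $C^2$-cone reducible sets. The second is whether Theorem 7 holds for the normal cone of an arbitrary closed convex set at a nonzero multiplier.
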